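# Topology-Independent Safety Control of Stochastic Hybrid Networks: Every Positive Left-Computable Number Is a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional safety condition examines one subsystem and can then cover every interconnection of a given degree. We show that, for stochastic subsystems and degree $d\ge2$, no algorithmic condition of this kind is exact, even in the limit. We consider identical stochastic hybrid subsystems with rational coefficients. Each has a linear part, with independent additive Brownian noise and periodic resets, and a controlled scalar state that accumulates the squared output. Such a subsystem has a critical input bound. Above it, a constant decentralized controller keeps every $d$-in-$d$-out network out of the product unsafe set forever, except with probability exponentially small in the network size. Below it, some network fails almost surely under every controller. For each $d\ge2$, we prove that the critical bounds are exactly the nonnegative left-computable numbers. Hence one fixed subsystem, of very large dimension, leaves a gap for every sound algorithm that certifies all topologies at once. We also obtain a noncomputable worst-case finite-horizon failure probability for a linear subsystem satisfying a small-gain condition. For rings, the critical bound is computable. The proof builds on the theorem of Bowen, Chapman and Vidick on tailored games.

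*Key words:* Stochastic hybrid systems, compositional design, barrier certificates, small-gain reasoning, computability.

## 1 Introduction

Stochastic hybrid systems combine noisy continuous motion with discrete resets. Their safety is commonly established through a barrier certificate, a nonnegative function of the state whose expected growth is controlled (Kushner 1967; Prajna et al. 2007). For a single system this approach need not be conservative, since converse theorems supply a certificate under suitable assumptions (e.g., Xue and Ong 2026).

For networks, small-gain and dissipativity arguments assemble a certificate from those of the subsystems (Dashkovskiy et al. 2007; Arcak et al. 2016). Zaker et al. (2024) develop such a method for stochastic hybrid subsystems. They apply it to a ring and to a 3-in-3-out network, and obtain weaker guarantees for the latter. With identical subsystems and equal weights, their condition involves the wiring only through its degree, so one check covers all networks of that degree. The check is only sufficient. Could a better one, with richer certificates, larger clusters and unlimited computing time, come arbitrarily close to the true limit of safe operation?

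We answer this question negatively and determine exactly which limits occur. We use the subsystems of Definition 2.2, which have rational coefficients, independent additive noise and a single quadratic term.

- Each subsystem has a critical input bound $\nu^*$. It separates safety on all $d$-in-$d$-out topologies from almost sure failure on some topology (Theorem 3.2).
- For $d\ge2$, the possible values of $\nu^*$ are exactly the nonnegative left-computable numbers (Theorem 7.1). For one fixed subsystem, every sound topology-independent algorithm therefore certifies nothing on an entire interval of adequate input bounds (Corollary 7.2).
- For $d\ge2$, noncomputability also occurs over a finite horizon, for a linear subsystem with arbitrarily small gains, when safety is measured by the fraction of unsafe subsystems (Theorem 7.3).
- On the two circulant families used by Zaker et al., the critical bound is computable (Proposition 8.1).

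The subsystems we construct are very large. The results concern guarantees for all topologies at once, and do not obstruct the analysis of one given network.

Classical undecidability results for parameterized networks and hybrid systems let the system run a computation for an unbounded time (Apt and Kozen 1986; Blondel and Tsitsiklis 2000). Here $\nu^*$ is a worst-case variance after one period of a linear flow. The difficulty lies in the wiring, which independent noise makes observable: two paths deliver the same noise precisely when they start at the same subsystem.

The closest earlier result is the refutation of the Aldous–Lyons conjecture by Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025), which strengthens Ji et al. (2020). It shows that no algorithm approximates the optimum, over finite graphs, of a local test given as input. It has recently been applied to quantum channel capacity (arXiv:2612.19998). Such a statement about a family of tests does not by itself make any individual optimum noncomputable. We derive tests of polynomial size and inverse-polynomial gap, combine infinitely many of them into one test with a prescribed optimum, and realize that test as a variance.

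Our classification is modeled on that of Hochman and Meyerovitch (2010) for entropies of multidimensional shifts of finite type, and we follow their idea of letting a computation constrain frequencies. In a network, however, local rules cannot be imposed. A violation costs only a bounded amount, and the construction must make every violation unprofitable.

## 2 Stochastic Hybrid Systems

### 2.1 Notation

We write $[\,\cdot\,]$ for the indicator of a statement. A real number is *computable* if an algorithm approximates it to any requested accuracy. It is *left-computable* if it is the supremum of a computable sequence of rationals. The sum of $4^{-k}$ over the indices $k$ of halting Turing machines is left-computable but not computable. The description length of a machine $\mathcal M$ is $|\mathcal M|$. For a binary string $q$, the number with binary digits $q$ after the point is $0.q$.

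### 2.2 Preliminaries

**Definition 2.1.** A *structure* is a finite nonempty set $V$, with a permutation of $V$ for each letter of a finite alphabet and a label from a finite set at each point. Words contain no inverses and act from right to left. A *bracket* at $i\in V$ is an indicator $[ui=vi]$, where $u,v$ are words.

A *local function* $f(i)$ is a rational-valued function of a fixed finite list of brackets at $i$ and labels at points $wi$. Its value is
$$\operatorname{val}f=\sup\frac1{|V|}\sum_{i\in V}f(i),$$
the supremum being over all structures. A *predicate* is a local function with values in $\{0,1\}$. A *bracket form* is a local function
$$g(i)=c_0+\sum_{k=1}^m c_k[u_ki=v_ki],\qquad c_k\in\mathbb Q. \tag{2.1}$$
For such a form, put $C(g)=\sum_{k=1}^m(1+c_k^2/4)-c_0$.

### 2.3 Interconnected SHS

A *$d$-in-$d$-out topology* $\sigma$ on $N$ subsystems is a list of permutations $\sigma_1,\dots,\sigma_d$ such that $i,\sigma_1i,\dots,\sigma_di$ are distinct for every $i$. Port $s$ of subsystem $i$ receives the state of subsystem $\sigma_si$. We set $\sigma_0=\mathrm{id}$ and keep $d$ fixed.

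**Definition 2.2.** A stochastic hybrid subsystem (SHS) $\Phi$ is specified by rational matrices $A_0,\dots,A_d,E$ and a rational row vector $H$. Its state is $(z_i,y_i,h_i)$, with $y_i,h_i$ scalar. On a topology $\sigma$, the network starts at zero. Between integer times it satisfies
$$
\begin{aligned}
\mathsf dz_i&=\sum_{s=0}^dA_sz_{\sigma_si}\,\mathsf dt+E\,\mathsf dW_i,\qquad \mathsf dy_i=0,\\
\mathsf dh_i&=\Big(\sum_{s=1}^d(h_{\sigma_si}-h_i)+y_i^2-\nu_i\Big)\mathsf dt,
\end{aligned}\tag{2.2}
$$
where the $W_i$ are independent standard Brownian motions. At positive integer times it jumps according to
$$z_i^+=0,\qquad y_i^+=Hz_i,\qquad h_i^+=h_i.$$
We call $(z_i,y_i)$ the *linear part* of $\Phi$.

One may regard $h_i$ as a temperature, $y_i^2$ as dissipated power and $\nu_i$ as cooling. The model is a polynomial instance of the flow-and-jump dynamics of Zaker et al., with synchronous periodic jumps. We also use their product form of the unsafe set.

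**Definition 2.3.** Let $\bar\nu,\beta>0$. A *controller* is any progressively measurable process with values in $[0,\bar\nu]^N$. The network *fails* if its vector $h$ ever enters $[\beta,\infty)^N$.

## 3 Critical Input Bound

**Definition 3.1.** The *load* of a topology and the *critical input bound* of $\Phi$ are
$$\Lambda(\sigma)=\frac1N\sum_i\mathbb E\,y_i(1)^2,\qquad \nu^*(\Phi)=\sup_\sigma\Lambda(\sigma).$$

The vectors $y(k)$, $k\ge1$, are i.i.d. centered Gaussian. The network drift matrix for $z$ has norm at most $a=\sum_s\|A_s\|$. On every topology, the covariance of $y(k)$ thus has norm at most $\gamma=1+\|H\|^2\|E\|^2e^{2a}$. In particular, $\nu^*$ is finite.

**Theorem 3.2.**

(i) If $\bar\nu>\nu^*$, then under $\nu_i\equiv\bar\nu$ every network fails with probability at most $e^{-\lambda N\beta}$, where $\lambda=(1-\nu^*/\bar\nu)/(4\gamma)$.

(ii) If $\bar\nu<\nu^*$, there is a connected topology on which, for every $\beta$ and every controller, the network fails almost surely.

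**Proof.** (i) Let $\gamma_j$ be the eigenvalues of the covariance. Then
$$\log\mathbb E e^{\lambda\|y(k)\|^2}=-\tfrac12\sum_j\log(1-2\lambda\gamma_j)\le\frac{\lambda N\nu^*}{1-2\lambda\gamma}\le\lambda N\bar\nu .$$
The coupling cancels in $\sum_ih_i$. Hence $\mathcal B=\prod_i e^{\lambda(h_i+y_i^2)}$ satisfies
$$\mathcal B(k+1)=\mathcal B(k)\,e^{\lambda(\|y(k+1)\|^2-N\bar\nu)},$$
and is a supermartingale starting at $1$. Failure during $[k,k+1)$ implies $\mathcal B(k)\ge e^{\lambda N\beta}$. The maximal inequality gives the bound.

(ii) The load is a weighted average over connected components, so some connected topology has $\Lambda>\bar\nu$. The equation for $h$ preserves order, so it suffices to consider $\nu_i\equiv\bar\nu$. By the law of large numbers, the average $\bar h$ of the $h_i$ satisfies $\bar h(t)/t\to\Lambda-\bar\nu>0$ almost surely.

The coupling has quadratic form $-\frac12\sum_{s,i}(h_{\sigma_si}-h_i)^2$, which is negative definite on vectors of zero sum. Thus $h-\bar h\mathbf 1$ obeys an exponentially stable linear equation whose input has bounded expected norm, and it is bounded in probability. Therefore $\mathbb P(\min_ih_i(t)\ge\beta)\to1$. ∎

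## 4 Construction of Subsystems from Local Functions

This section converts an arbitrary local function into an output variance.

**Definition 4.1.** A local function $f'$ *represents* $f$ if:

(a) every structure for $f'$ induces a structure for $f$ on the same set, with $f'\le f$ pointwise;

(b) every structure for $f$ on $V$ has a *lift*, a structure for $f'$ on some $V\times Z$ with $f'(i,z)=f(i)$.

Representation is transitive and preserves the value. The first lemma adapts the wreath-product idea of Neumann and Neumann (1959).

**Lemma 4.2.** Suppose $f$ uses $k\ge2$ letters and label bits in total. It is represented by a label-free function, obtained by replacing label bits with brackets and letters with words. One may use either:

(i) two letters and words of length $O(k^3)$, in which case, for $d\ge2$, the lifts are the first two ports of $d$-in-$d$-out topologies; or

(ii) $O(\log k)$ letters and words of length $O(\log k)$, each computable in time polynomial in $\log k$.

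Neither the substitution nor the lift depends on $f$.

**Proof.** Replace each label bit by a letter $D$, and read the bit at $j$ as $[Dj=j]$. To lift, pass to $V\times\{0,1\}$ and let $D$ flip the second coordinate where the bit is $0$. Any subsequent substitution of words for letters satisfies (a) with equality. It remains to realize arbitrary permutations $g_1,\dots,g_k$ of a set $X$ by fixed words.

On $\bar X=X\times\{0,1\}$, the permutation given by $(x,0)\mapsto(x,1)$ and $(x,1)\mapsto(g_jx,0)$ has square $g_j\times\mathrm{id}$. Like every permutation, it is a product of two permutations of order at most two.

Put $s_n=n+4kn^2$ for $1\le n\le2k$, and $L=40k^3+d$. The nonzero differences
$$s_n-s_m=(n-m)(1+4k(n+m))$$
are distinct integers, because reduction modulo $4k$ recovers $n-m$. They remain distinct modulo $L$. Name the two factors above $\pi_{s_{2j-1}}$ and $\pi_{s_{2j}}$, and set $\pi_l=\mathrm{id}$ for all other $l\in\mathbb Z_L$.

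On $\bar X^{\mathbb Z_L}\times\mathbb Z_L$, let $\mathsf b$ apply $\pi_l$ to coordinate $l$ for every $l$. Let $\mathsf a$ move each coordinate $l$ to $l+1$ and increment the last factor. Then $\mathsf b_p=\mathsf a^{L-p}\mathsf b\mathsf a^p$ applies $\pi_{l+p}$ to coordinate $l$. The word $(\mathsf b_{s_{2j-1}}\mathsf b_{s_{2j}})^2$ acts as $g_j\times\mathrm{id}$ on coordinate $0$. On any other coordinate at most one of its two factors is nontrivial, so it acts as the identity.

For (i), take the letters $\sigma_1=\mathsf a$ and $\sigma_2=\mathsf a^2\mathsf b$, so that $\mathsf b=\sigma_1^{L-2}\sigma_2$. Put $\sigma_s=\mathsf a^s$ for $s>2$. Since $\sigma_s$ advances the last factor by $s$, this is a topology. For (ii), take as letters $\mathsf b$ and the powers $\mathsf a^{2^m}$ with $2^m\le L$. ∎

The next lemma stores bits as flips of a pair of points, a device also used by Bowen et al. (2024).

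**Lemma 4.3.** Let $f$ be a function of $m$ brackets with $|f|\le M$, where $M$ is a positive integer. Then $f$ is represented by a bracket form $g$ with $C(g)\le2^{O(m)}M^2$.

**Proof.** Write $f=\varphi(\beta_1,\dots,\beta_m)$ with $\beta_k=[u_ki=v_ki]$. Add letters $J,D_1,\dots,D_m$ and put $\delta_k=[D_ki=i]$. Call $i$ *regular* if $Ji\ne i$, each $D_k$ preserves $\{i,Ji\}$, and $u_ki\ne v_kJi$ for all $k$. The form
$$
\begin{aligned}
R={}&(2m+1)[Ji=i]+\sum_k\Big(2+[u_ki=v_kJi]-[D_ki=i]\\
&\qquad-[D_ki=Ji]-[D_kJi=i]-[D_kJi=Ji]\Big)
\end{aligned}
$$
vanishes at regular points and is at least $1$ elsewhere. The form
$$\Delta=\sum_k\big(\beta_k+\delta_k-2[u_ki=v_kD_ki]\big)$$
is always at least $-2m$. At a regular point $[u_ki=v_kD_ki]=\beta_k\delta_k$, so $\Delta$ counts the indices with $\beta_k\ne\delta_k$.

Expand $\varphi(\delta)=\sum_A\hat\varphi_A\prod_{k\in A}(2\delta_k-1)$ over subsets $A$, where $|\hat\varphi_A|\le M$. With $D_A=\prod_{k\in A}D_k$, the form
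$$g_0=\sum_A\hat\varphi_A\big(2[D_Ai=i]-1\big)$$
equals $\varphi(\delta)$ at regular points and never exceeds $2^mM$. Set
$$g=g_0-2M\Delta-(2^m+4m+1)MR.$$
Then $g=f$ at regular points with $\Delta=0$, and $g\le-M\le f$ elsewhere. This proves (a).

For (b), use $V\times\{0,1\}$. Let $J$ flip the second coordinate, and let $D_k$ flip it where $\beta_k=0$. Finally, $g$ has $2^{O(m)}$ terms, with coefficients of size at most $2^{O(m)}M$. ∎

**Lemma 4.4.** Let $d\ge2$, let $g$ be a bracket form in $\sigma_1,\sigma_2$, and let $\kappa>0$ and $C\ge C(g)$ be rational. There is an SHS such that, on every topology,
$$\mathbb E\,y_i(1)^2=\kappa\,(C+g(i)). \tag{4.1}$$
The norms of $A_0,\dots,A_d$ and $H$ can be made arbitrarily small.

**Proof.** Pad the words in (2.1) with $\sigma_0$ to a common length $L\ge1$. For each $k$, introduce a coordinate $z^{(0)}$ with $\mathsf dz_i^{(0)}=\mathsf dW_i^k$. For each of the two words $w=\sigma_{s_1}\cdots\sigma_{s_L}\in\{u_k,v_k\}$, attach a chain
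$$\mathsf dz_i^{(l)}=\varepsilon z^{(l-1)}_{\sigma_{s_l}i}\,\mathsf dt,\qquad l=1,\dots,L,$$
with $\varepsilon>0$ rational. Just before time $1$, its last coordinate equals $\Xi^k_{wi}$, where
$$\Xi_j^k=\varepsilon^L\int_0^1\frac{(1-t)^L}{L!}\,\mathsf dW_j^k(t).$$
These variables are independent, with a common rational variance $\kappa_0$. The output $\sum_k(\Xi^k_{u_ki}+\frac{c_k}2\Xi^k_{v_ki})$ therefore has variance
$$\kappa_0\sum_k\big(1+c_k^2/4+c_k[u_ki=v_ki]\big)=\kappa_0\,(C(g)+g(i)).$$

Every nonnegative rational is a sum of four rational squares. A weighted sum of four independent copies thus replaces $\kappa_0$ by $\kappa$, and four private Brownian coordinates add the variance $\kappa(C-C(g))$. The $A_s$ are proportional to $\varepsilon$. Dividing $H$ and multiplying $E$ by the same large integer leaves $y$ unchanged. ∎

## 5 Construction of Efficient Predicates

A *tailored game* has finitely many questions and a distribution on pairs $(\mathsf x,\mathsf y)$ of them. Each question $\mathsf x$ has a set $S_{\mathsf x}$ of answer bits, some of which are called *readable*. Each value $\rho$ of the readable bits of a pair selects a system $L_{\mathsf{xy}}(\rho)$ of affine equations over $\mathbb F_2$. Answers $(a,b)$ are accepted if they solve the system selected by their own readable bits.

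A *strategy* assigns projective measurements $(P^{\mathsf x}_a)_a$, on one finite-dimensional space, to the questions. It answers $(a,b)$ with probability $\operatorname{tr}(P^{\mathsf x}_aP^{\mathsf y}_b)$. In this section $\operatorname{tr}$ is the normalized trace, and $\|M\|^2=\operatorname{tr}M^*M$ for matrices.

**Theorem 5.1** (Bowen, Chapman and Vidick 2025, Theorems 1.1 and 2.31, with the encoding of their Section 2.5). A polynomial-time algorithm maps a Turing machine $\mathcal M$ to a tailored game. Its questions are sampled from fair bits, and its sets $S_{\mathsf x}$ and systems $L_{\mathsf{xy}}(\rho)$ are computed, in time polynomial in $|\mathcal M|$. Moreover:

(i) If $\mathcal M$ halts, some strategy of the form $P_a^{\mathsf x}=\prod_{s\in S_{\mathsf x}}\frac12(I+(-1)^{a_s}U_s)$ is accepted with probability $1$. Here the $U_s$ are signed permutation matrices with $U_s^2=I$. They are diagonal for readable $s$, and commute within each question and each pair of positive probability.

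(ii) Otherwise, every strategy is accepted with probability at most $1/2$.

We also use the following theorem of de la Salle (2022). If matrices $Q_a\succeq0$ satisfy $\sum_aQ_a=I$ and $\sum_a\|Q_a\|^2\ge1-\epsilon$, then some projective measurement on the same space satisfies $\sum_a\|Q_a-P_a\|^2\le9\epsilon$.

The passage from games to permutations is due to Bowen et al. (2024). To obtain a constant gap, we use linearity testing, in the spirit of Natarajan and Vidick (2017).

**Lemma 5.2.** Given $\mathcal M$ and $\omega\in\{0,1\}^r$, one can compute in polynomial time a label-free predicate $\Pi_\omega$, described by a list of brackets and a Boolean circuit. The length $r$ and the alphabet depend only on $\mathcal M$ and have polynomial size. If $\mathcal M$ halts, some structure satisfies every $\Pi_\omega$ at every point. Otherwise, in every structure, $\Pi_\omega(i)$ fails for at least $1/648$ of the pairs $(i,\omega)$.

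**Proof.** *Construction.* For each answer bit $s$, take a letter $s$ and a label bit $\varsigma_s$. A structure defines signed permutation matrices by $U_se_i=(-1)^{\varsigma_s(i)}e_{si}$. Put $F_{\mathsf x}(\xi)=\prod_{s\in S_{\mathsf x}}U_s^{\xi_s}$, in a fixed order.

The seed $\omega$ samples $(\mathsf x,\mathsf y)$ and uniform vectors $\xi,\xi'\in\mathbb F_2^{S_{\mathsf x}}$ and $\eta,\eta'\in\mathbb F_2^{S_{\mathsf y}}$. Write $\zeta=(\xi,\eta)$ and $F(\zeta)=F_{\mathsf x}(\xi)F_{\mathsf y}(\eta)$.

Let $\rho(i)$ list the labels $\varsigma_s(i)$ of the readable bits of this pair. Let $L_i$ consist of $L_{\mathsf{xy}}(\rho(i))$ and the equations saying that the readable bits equal $\rho(i)$. Every solution of $L_i$ is accepted. Further bits of $\omega$ select a uniform subset of the equations of $L_i$, with sum $\ell\cdot(a,b)=c$. The predicate requires
$$F_{\mathsf x}(\xi)F_{\mathsf x}(\xi')e_i=F_{\mathsf x}(\xi+\xi')e_i, \tag{5.1}$$
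the same identity for $\mathsf y,\eta,\eta'$, and
$$F(\zeta+\ell)e_i=(-1)^cF(\zeta)e_i. \tag{5.2}$$

Each identity amounts to a bracket and a parity of labels. The word on the left of (5.2) depends on $i$ through $\rho(i)$. To remove this dependence, let $s_1,s_2,\dots$ be the answer bits in their order of action. Add letters $C_{\omega,k}$, with $C_{\omega,0}$ the empty word. Require $C_{\omega,k}i$ to equal $s_kC_{\omega,k-1}i$ or $C_{\omega,k-1}i$, according to the corresponding bit of $\zeta+\ell$. The list of words that is read now depends only on $\omega$.

There are exponentially many letters and labels. Lemma 4.2(ii) converts them to a polynomial alphabet, simultaneously for all $\omega$. It therefore suffices to analyze the predicate before this conversion.

*Halting case.* Use the matrices of Theorem 5.1(i). Then $F$ is a representation. The vector $e_i$ lies in the sum of the joint eigenspaces of the answers that solve $L_i$, so $F(\ell)e_i=(-1)^ce_i$. Thus (5.1) and (5.2) hold. By commutation, the letters of the pair preserve $\rho$. The required map $C_{\omega,k}$ acts as a fixed word on each level set of $\rho$, so it is a permutation.

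*Non-halting case.* Let $\epsilon$ be the fraction of failing pairs. Define
$$K_a^{\mathsf x}=\mathbb E_\xi(-1)^{a\cdot\xi}F_{\mathsf x}(\xi),\qquad Q_a^{\mathsf x}=(K_a^{\mathsf x})^*K_a^{\mathsf x}.$$
Parseval's identity gives $\sum_aQ_a^{\mathsf x}=I$. Fourier expansion gives
$$\epsilon_{\mathsf x}:=\mathbb E\|F_{\mathsf x}(\xi)F_{\mathsf x}(\xi')-F_{\mathsf x}(\xi+\xi')\|^2=2-2\operatorname{Re}\sum_a\operatorname{tr}(Q_a^{\mathsf x}K_a^{\mathsf x}).$$
Consequently,
$$0\le\sum_a\|Q_a^{\mathsf x}-K_a^{\mathsf x}\|^2=\sum_a\|Q_a^{\mathsf x}\|^2-1+\epsilon_{\mathsf x}\le\epsilon_{\mathsf x}.$$
By de la Salle's theorem and the triangle inequality, there are projective measurements with $\sum_a\|K_a^{\mathsf x}-P_a^{\mathsf x}\|^2\le16\epsilon_{\mathsf x}$. By (5.1), both $\epsilon_{\mathsf x}$ and $\epsilon_{\mathsf y}$ have mean at most $4\epsilon$.

An answer that does not solve $L_i$ violates exactly half of the sums of its equations. For fixed $i,\mathsf x,\mathsf y$, Parseval's identity therefore yields
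$$2\sum_{(a,b)\text{ not solving }L_i}\|K_a^{\mathsf x}K_b^{\mathsf y}e_i\|^2=\mathbb E\|F(\zeta+\ell)e_i-(-1)^cF(\zeta)e_i\|^2.$$
Averaging gives $\mathbb E\sum_{\text{rejected}}\|K_a^{\mathsf x}K_b^{\mathsf y}\|^2\le2\epsilon$. Now write
$$K_a^{\mathsf x}K_b^{\mathsf y}-P_a^{\mathsf x}P_b^{\mathsf y}=K_a^{\mathsf x}(K_b^{\mathsf y}-P_b^{\mathsf y})+(K_a^{\mathsf x}-P_a^{\mathsf x})P_b^{\mathsf y}.$$
For each term on the right, the squared norms summed over $a,b$ have mean at most $64\epsilon$. The strategy $P$ is rejected with probability $\mathbb E\sum_{\text{rejected}}\|P_a^{\mathsf x}P_b^{\mathsf y}\|^2$. By Minkowski's inequality, this is at most $(\sqrt2+16)^2\epsilon\le324\epsilon$. Theorem 5.1(ii) gives $\epsilon\ge1/648$. ∎

We next move the random seed into the structure.

**Proposition 5.3.** From $\mathcal M$ one can compute in polynomial time a predicate $\Pi$ and an integer $m$, polynomially bounded in $|\mathcal M|$. The predicate is a conjunctive normal form in brackets over two letters. If $\mathcal M$ halts, it holds everywhere in some structure. Otherwise, it fails on at least $|V|/m$ points of every structure.

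**Proof.** Suppose each $\Pi_\omega$ uses at most $W$ words, of length at most $T$. Give each point a label $\omega(i)\in\{0,1\}^r$. Add letters $\tau_1,\dots,\tau_r$ and $c_{k,l}$ for $k\le W$ and $l\le T$, with $c_{k,0}$ empty. Define $\Pi^*(i)$ by the following requirements.

1. For every old letter $s$ and every $j$, we have $\omega(si)=\omega(i)$ and $s\tau_ji=\tau_jsi$. The label $\omega(\tau_ji)$ is $\omega(i)$ with bit $j$ flipped.
2. We have $c_{k,l}i=s\,c_{k,l-1}i$, where $s$ is the $l$-th letter to act in the $k$-th word of $\Pi_{\omega(i)}$. Once that word is exhausted, $s$ is empty.
3. The predicate $\Pi_{\omega(i)}$, evaluated on the endpoints $c_{k,T}i$, holds.

This is a circuit of polynomial size. If $X$ satisfies all $\Pi_\omega$, then the natural structure on $X\times\{0,1\}^r$ satisfies $\Pi^*$ everywhere.

Conversely, let $Z$ be the set where $\Pi^*$ fails. Fix $u\in\{0,1\}^r$ and put $\tau^{(j)}=\tau_j^{u_j}\cdots\tau_1^{u_1}$ for $0\le j\le r$. Let $i_{k,l}$ be the point reached from $i$ after $l$ letters of the $k$-th word of $\Pi_{\omega(i)+u}$. Call $i$ *spoiled* if some $\tau^{(j)}i_{k,l}$ lies in $Z$.

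For a spoiled point, choose such a triple $(k,l,j)$ with $l$ minimal. The earlier points of that path avoid $Z$, so $\omega(i_{k,l})=\omega(i)$. The triple and the point of $Z$ thus determine $i_{k,l}$, then the word, and then $i$. Hence at most $W(T+1)(r+1)|Z|$ points are spoiled.

If $i$ is not spoiled, then $i'=\tau^{(r)}i$ has label $\omega(i)+u$ and satisfies $\Pi^*$. Requirement 1 gives $wi'=\tau^{(r)}wi$ for each word $w$ of $\Pi_{\omega(i)+u}$. This predicate therefore holds at $i$ as well. For uniform $i$ and $u$, the pair $(i,\omega(i)+u)$ is uniform. In the non-halting case, Lemma 5.2 gives $|Z|\ge|V|/m$ with $m=648W(T+1)(r+1)$.

Finally, add a label bit for each gate of $\Pi^*$. Requiring consistent gates and output $1$ gives a conjunctive normal form that represents $\Pi^*$. Apply Lemma 4.2(i). ∎

## 6 Construction of a Local Function with Prescribed Value

The structure will spell out the binary digits of a number. The $k$-th digit earns its reward at relative density $2^{-k}$, after passing a predicate from Proposition 5.3. Since these predicates have polynomial cost, the total space they need is finite.

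**Theorem 6.1.** Let $\alpha\in(0,1]$ be left-computable. For $n\ge2$, write $2^n\alpha=a_n+\alpha_n$ with $a_n\in\mathbb Z$ and $\alpha_n\in(0,1]$. There are a local function $f_n$ with values in $\{-5,0,1\}$ and a positive integer $c_n$ such that
$$\operatorname{val}f_n=\alpha_n/c_n.$$
The supremum is approached by structures on which $f_n\ge0$. Both $c_n$ and the size of the label set are polynomially bounded in $n$. The number of labels and brackets read by $f_n$ is bounded independently of $n$.

**Proof.**

**Step 1: the machine.** Call a binary string $q$ *valid* if $0.q<\alpha_n$. A machine containing $a_n$ and $q$ can approximate $\alpha$ from below and halt exactly when $q$ is valid. Let $\Pi_q$, over letters $\mathsf a,\mathsf b$, and $m_q$ be given for this machine by Proposition 5.3. Let $\ell_q$ be one plus the total length of the words in $\Pi_q$.

Encode $\Pi_q$ as a program in which each clause begins with OPEN and ends with CLOSE. A literal $[ui=vi]$ is encoded by MOVE$(1,e)$ for each letter $e$ of $u$, in order of action, then MOVE$(2,e)$ for each letter of $v$, and then EQ. A negated literal ends with NEQ instead.

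Let $\mathcal N$ be a nondeterministic machine with a one-way infinite, multitrack tape. It stores a string $q$, initially empty, and repeats the following stage.

- Guess a digit and append it to $q$.
- Write the program of $\Pi_q$ on an otherwise blank instruction track.
- Remain on the first cell, in a *test* state, for $m_q\ell_q$ steps.
- Spend one step there in a *merge* state that records the last digit of $q$.

The test steps may be separated by ordinary steps that update a counter. The machine has $O(n)$ states, and its first $k$ stages take at most $p(n+k)$ steps, for an increasing polynomial $p$.

Write the configuration at time $j$ as a string of length $j+1$, whose head symbol records the state and the next transition. As usual, the successor relation is checked on windows of three positions. We apply the same window conditions to arbitrary strings.

**Step 2: the rules.** The letters are $\mathsf n,\mathsf s,\mathsf p_0,\mathsf p_1,\mathsf a,\mathsf b,\mathsf c_1,\mathsf c_2$. Every point, now called a *cell*, has a counter in $\mathbb Z_{c_n}$, where $c_n$ is chosen in Step 3. A cell is either void, or carries a tape symbol, a bit marking whether it is *first*, a side bit, a clause bit and a type (plain, test or merge).

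A cell $i$ is *last* if $\mathsf ni$ is first. A *row* runs along $\mathsf n$ from a first cell to the next last cell. Rows are disjoint. The *content* of a row is its string of tape symbols. Rules R2–R6 apply only at nonvoid cells.

- **R1.** The letter $\mathsf s$ increments the counter.
- **R2.** The cell $\mathsf ni$ is nonvoid. The type is constant along a row and agrees with its first symbol.
- **R3.** A row of length one, called a *seed*, contains the initial configuration and has counter $0$.
- **R4.** On a longer row, $\mathsf p_0$ maps all cells but the last, in order, onto a row called a *child*. The child's first cell has side bit $0$, and the parent's content is a successor of the child's. A merge row has a second child, through $\mathsf p_1$, with side bit $1$ and the same successor requirement.
- **R5.** On a test row, $\mathsf a$ and $\mathsf b$ commute with $\mathsf n$. They preserve tape symbols and the properties of being first and last.
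- **R6.** On a test row, the instruction at $i$ is obeyed as follows. Blank instructions impose nothing.
  - OPEN: both pointers $\mathsf c_1,\mathsf c_2$ fix $\mathsf ni$, whose clause bit is $0$.
  - MOVE$(j,e)$: $\mathsf c_j\mathsf ni=\mathsf n\,e\,\mathsf c_ji$, the other pointer commutes with $\mathsf n$ at $i$, and the clause bit is copied to $\mathsf ni$.
  - EQ: both pointers fix $\mathsf ni$, whose clause bit is the disjunction of the bit at $i$ and $[\mathsf c_1i=\mathsf c_2i]$. NEQ uses the negated bracket.
  - CLOSE: the clause bit at $i$ is $1$.

All rules are checked cell by cell. For R4, the map sends the first cell to a first cell and commutes with $\mathsf n$ between nonlast cells. It sends a nonlast cell $i$ to a last cell exactly when $\mathsf ni$ is last.

Set $f_n=-5$ at cells that violate a rule. Set $f_n=1$ at the remaining first cells whose symbol shows a merge state with digit $1$. Set $f_n=0$ elsewhere.

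**Step 3: lower bound.** All prefixes of the nonterminating binary expansion of $\alpha_n$ are valid. Follow the corresponding run of $\mathcal N$ through $K$ stages. Let $N_0$ be $2^K$ times a common multiple of the sizes of structures satisfying the $K$ predicates encountered.

For each configuration, take $2^{-k}N_0$ rows, where $k$ counts the merges up to and including that configuration. Make each row a cycle of $\mathsf n$. The number of cells is at most $c_nN_0$, where
$$c_n=\Big\lceil\sum_{k\ge0}2^{-k}\big(p(n+k+1)+1\big)^2\Big\rceil$$
is polynomially bounded in $n$. Add void cells to reach exactly $c_nN_0$. Give each counter value to $N_0$ cells, with $0$ given to the seeds, and choose $\mathsf s$ accordingly.

Link the rows of successive configurations one-to-one, except that each merge row receives two children. Extend the resulting partial injections $\mathsf p_0,\mathsf p_1$ to permutations. Partition the rows of each test configuration into copies of a structure satisfying its predicate, and let $\mathsf a,\mathsf b$ act on these rows. In each column the pointers act as fixed words, so they are permutations. These four letters act trivially elsewhere.

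No rule is violated. The average of $f_n$ is $0.q/c_n$, where $q$ is the prefix of length $K$. Let $K\to\infty$.

**Step 4: counting incorrect computations.** Take any structure, and let $F$ be its number of violating cells. A row is *faulty* if it contains one, so at most $F$ rows are faulty. A row is *true* if its content is a reachable configuration of $\mathcal N$. By the side bits and injectivity, each row is a child of at most one nonfaulty row.

From a nonfaulty merge row, descend through either child until the first row that is faulty, a merge row or a seed. Call this path a *chain*. It terminates because row lengths decrease. Distinct chains have distinct ends and disjoint interiors. A chain is *good* if its end is nonfaulty and true. In that case, read upward, it is a full stage of a run of $\mathcal N$, so its top is true.

Let $G$ count the nonfaulty merge rows that are not true. Both chains of each such row are bad. Let $B$ count the nonfaulty true merge rows having a bad chain. Every bad chain ends at a faulty row or at a row counted by $G$. Thus $2G+B\le F+G$, that is,
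$$G+B\le F. \tag{6.1}$$

Among the nonfaulty true merge rows holding $q$, let $N_q$ count those with two good chains, and let $b_q$ count the others. For the empty string, let $N_\varnothing$ count the nonfaulty seeds, and put $b_\varnothing=0$. Then
$$2(N_{q0}+N_{q1})\le N_q+b_q,\qquad\sum_qb_q=B. \tag{6.2}$$
By R1, each counter value occurs at least $N_\varnothing-F$ times. Hence
$$N_\varnothing\le|V|/c_n+F. \tag{6.3}$$

**Step 5: invalid strings.** Let $q$ be invalid, and let $u$ be a reachable test configuration holding $q$. Let $Y_u$ be the set of first cells of rows with content $u$, and let $F_u$ count the faulty rows among them. By R5, $\mathsf a$ and $\mathsf b$ map the first cells of the nonfaulty ones injectively into $Y_u$. Extend these partial maps to permutations of $Y_u$.

For all but at most $\ell_qF_u$ points $i\in Y_u$, the paths from $i$ along the words of $\Pi_q$ visit only nonfaulty rows. For such $i$, induction with R5 and R6 shows that, within a literal, $\mathsf c_j\mathsf n^ki=\mathsf n^kwi$. Here $w$ is the part of the $j$-th word executed so far. All comparisons are therefore correct, and CLOSE forces $\Pi_q(i)$ to hold. Proposition 5.3 gives $|Y_u|\le m_q\ell_qF_u$.

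Each row counted by $N_q$ has its own chain containing $m_q\ell_q$ test rows that hold $q$. Thus $N_q\le\sum_uF_u$, with $u$ ranging over the reachable test configurations holding $q$. Different strings involve different rows, so
$$\sum_{q\text{ invalid}}N_q\le F. \tag{6.4}$$

**Step 6: valid strings.** Prefixes of valid strings are valid. For valid $q$, put
$$\phi(q)=\min\{1,\,2^{|q|}(\alpha_n-0.q)\}.$$
If $e$ is a digit and $qe$ is valid, then $e+\phi(qe)\le2\phi(q)$. Multiply (6.2) by $\phi(q)$, sum over valid $q$, and cancel the common terms. This gives
$$\sum_{q1\text{ valid}}N_{q1}\le\alpha_nN_\varnothing+B. \tag{6.5}$$

The number of cells with $f_n=1$ is at most $F+G+B+\sum_qN_{q1}$. By (6.1) and (6.3)–(6.5), this is at most $\alpha_n|V|/c_n+5F$. The violating cells contribute $-5F$. Hence the average of $f_n$ is at most $\alpha_n/c_n$. ∎

## 7 Computation of the Critical Input Bound

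We can now prove the main result.

**Theorem 7.1.** Fix $d\ge2$. A real number is the critical input bound of an SHS as in Definition 2.2 if and only if it is nonnegative and left-computable.

**Proof.** The loads $\Lambda(\sigma)$ are nonnegative, uniformly bounded, and computable uniformly in $\sigma$. Their supremum is therefore left-computable.

Conversely, $H=0$ gives $\nu^*=0$. Multiplying $H$ by an integer $k$ multiplies $\nu^*$ by $k^2$. It thus suffices to realize a left-computable $\alpha\in(0,1]$.

Take $f_n$ from Theorem 6.1. After its label bits are replaced by brackets, it is a function of $O(\log n)$ brackets. Lemma 4.3 followed by Lemma 4.2(i) represents it by a two-letter bracket form $g_n$, with $C(g_n)$ polynomially bounded in $n$. The lifts are topologies, so the supremum over topologies of the average of $g_n$ equals $\alpha_n/c_n$.

Since $a_n$ grows exponentially, we can fix $n$ with $a_n/c_n\ge\max\{C(g_n),6\}$. Apply Lemma 4.4 with $C=a_n/c_n$ and $\kappa=2^{-n}c_n$. Then
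$$\nu^*=\kappa\,(C+\alpha_n/c_n)=2^{-n}(a_n+\alpha_n)=\alpha.\qquad∎$$

**Corollary 7.2.** For each $d\ge2$, there is one SHS with the following properties.

(i) Consider any algorithm, not required to terminate, that accepts a rational pair $(\bar\nu,\beta)$ only if every $d$-in-$d$-out network has a controller with positive safety probability. There is $\delta>0$ such that the algorithm accepts no pair with $\bar\nu<\nu^*+\delta$.

(ii) No computable function of $k$ bounds the size of the smallest topology with load at least $\nu^*-2^{-k}$.

**Proof.** Choose $\nu^*$ left-computable but not computable. By Theorem 3.2(ii), all accepted bounds are at least $\nu^*$. If their infimum were $\nu^*$, enumerating them would approximate $\nu^*$ from above, making it computable. A computable bound in (ii) would determine $\nu^*$ to any accuracy by a finite search. ∎

For every $\bar\nu\in(\nu^*,\nu^*+\delta)$, Theorem 3.2(i) supplies a decentralized controller and a product-form barrier certificate valid on all topologies. The failure probability tends to zero, uniformly in the topology, as $\beta$ grows. Yet the algorithm cannot certify any positive safety probability for any $\beta$.

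The state $h_i$ only accumulates the load. The obstruction is already present in the linear part, over a single period.

**Theorem 7.3.** Fix $d\ge2$ and $\varepsilon>0$. There are a rational linear part with $\|A_s\|,\|H\|\le\varepsilon$ and a rational $b>0$ such that
$$p^*=\sup_\sigma\frac1N\sum_i\mathbb P(|y_i(1)|\ge b)$$
is not computable. Call subsystem $i$ unsafe when $|y_i|\ge b$. Consider the probability that at least $\theta N$ subsystems are simultaneously unsafe by an integer time $T\ge1$. If $\theta>p^*$, it is $O(T/N)$ uniformly over topologies. If $\theta<p^*$, it tends to $1$ along a sequence of connected topologies.

**Proof.** Use the construction of Theorem 7.1 with a noncomputable $\alpha\in(0,1]$. Let $\psi(v)$ be the probability that a centered Gaussian of variance $v$ has modulus at least $b$. Its derivative is proportional to $v^{-3/2}e^{-b^2/(2v)}$. Thus $\psi$ is increasing, and it is concave for $v\ge b^2/3$.

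Choose $b$ with $b^2\le3\kappa(C-5)$, and put $\psi_j=\psi(\kappa(C+j))$. Since $g_n\le f_n\in\{-5,0,1\}$,
$$\psi\big(\kappa(C+g_n(i))\big)\le\psi_0+(\psi_1-\psi_0)f_n(i).$$
Equality holds on lifts of structures with $f_n\ge0$. Hence
$$p^*=\psi_0+(\psi_1-\psi_0)\alpha_n/c_n.$$
The numbers $\psi_1>\psi_0$ are computable and $\alpha_n$ is not, so $p^*$ is not computable.

Each output depends on boundedly many Brownian motions, and each Brownian motion feeds boundedly many outputs. The unsafe fraction in one period therefore has variance $O(1/N)$. Chebyshev's inequality and a union bound settle the case $\theta>p^*$.

Connected topologies approach $p^*$, and none attains it, because each has a computable value. Their sizes thus tend to infinity. Chebyshev's inequality settles the case $\theta<p^*$. ∎

**Remark 7.4.** Let $\varepsilon\le1/2$, let $\bar{\mathcal B}=\|z_i\|^2+y_i^2$, and let $w_i$ collect the neighboring states. The generator $\mathcal L$ and the jump map of this linear part satisfy
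$$\mathcal L\bar{\mathcal B}\le(d+2)\varepsilon\bar{\mathcal B}+\varepsilon\|w_i\|^2+\operatorname{Tr}(EE^\top),\qquad \bar{\mathcal B}^+\le\tfrac14\bar{\mathcal B}.$$
These are the flow and jump inequalities of "Bound 3" in Zaker et al. (2024). For small $\varepsilon$, the resulting gains meet their small-gain inequality on every $d$-in-$d$-out topology. Small gains thus do not restore computability.

## 8 Case Study

### 8.1 Ring and Circulant Topologies

The two networks studied by Zaker et al. are circulant: $\sigma_si=i-s\pmod N$, with $d=1$ and $d=3$.

**Proposition 8.1.** For every $d$, the supremum of $\Lambda$ over these circulant topologies, $N>d$, is computable uniformly in $\Phi$. In particular, $\nu^*$ is computable when $d=1$.

**Proof.** Truncate the exponential series of the network drift matrix after degree $L$. On every topology, the resulting $L^2$ error in $y_i(1)$ is at most $\|H\|\|E\|\sum_{k>L}a^k/k!$, with $a$ as in Section 3. On a circulant, the truncated output involves only $W_i,W_{i-1},\dots,W_{i-dL}$. Its variance is therefore the same for all $N>dL$, and a finite maximum approximates the supremum with a known error. For $d=1$, every topology is a union of rings. ∎

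### 8.2 Comparison Study

Take $d=3$ and the subsystem of Corollary 7.2. Its critical bound is computable on any given network, and also over all the circulant 3-in-3-out networks above. It is not computable over all 3-in-3-out networks, although the subsystem and the number of links per subsystem are unchanged.

Independence of the noise is essential in this model. If all subsystems share one Brownian motion, their linear parts follow the same trajectory. The load is then computable and does not depend on the topology.

## 9 Conclusion

For the rational stochastic hybrid subsystems of Definition 2.2 and each degree $d\ge2$, the thresholds for safety on all topologies are exactly the nonnegative left-computable numbers. For one fixed subsystem, no algorithmic hierarchy of sound topology-independent conditions converges to the threshold. Noncomputability also occurs for linear dynamics with small gains over a finite horizon. An exact compositional theory must therefore restrict the subsystems further, or use more information about the wiring than its degree. The smallest subsystem dimension at which noncomputability appears remains open.
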